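# Exact Value and Discriminator Independence of the Critical Batch Size for Training Logistic GANs with Two Time-Scale Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical batch size for training a generative adversarial network (GAN) with a two time-scale update rule (TTUR) has been estimated by minimizing an upper bound on the stochastic first-order oracle (SFO) complexity and fitting an unknown variance. This paper asks how the minimizer of the actual complexity depends on the discriminator. We study logistic losses near an equilibrium at which the generator reproduces the data distribution, and we show that, to leading order, it does not. For alternating stochastic gradient descent with the paired loss, or with the original loss and random labels, the critical batch size for time-averaged mean squared error $\epsilon^2$ is $(1+o(1))\alpha^G\Theta/\epsilon^2$. Here $\alpha^G$ is the generator's learning rate and $\Theta$ is its number of parameters. The formula holds for all stable learning rates and all nondegenerate discriminators, including ones whose hidden layers are trained. It follows from an exact covariance identity, which also shows that simultaneous updates and, under a step-size condition, momentum strictly raise the noise floor.

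## 1 Introduction

### 1.1 Background

TTUR (Heusel et al., 2017) trains the generator and discriminator of a GAN (Goodfellow et al., 2014) with separate learning rates $\alpha^G$ and $\alpha^D$. For constant rates and batch size $b$, Sato and Iiduka (2023) bounded a time-averaged residual of the generator after $N$ steps by $A_G/N+B_G/b+C_G$. Setting this bound equal to $\epsilon^2$ and minimizing the SFO complexity $Nb$ gives their critical batch size
$$
b_G^\star=\frac{2B_G}{\epsilon^2-C_G}.\tag{1}
$$
The constant $B_G$ is proportional to a bound $\sigma_G^2$ on the variance of the generator's stochastic gradient. To use (1), they calibrate $\sigma_G^2/\epsilon^3$ against a measured critical batch size.

Related work gives worst-case complexity orders for stochastic descent-ascent (e.g., Ha, 2026) and describes its fluctuations. Konda and Tsitsiklis (2004) found the limiting covariance of linear two time-scale recursions with vanishing rates. For constant rates, Kwon et al. (2024) bounded each iterate's variance by the order of its own rate. Madhusudanarao and Singh (2026) gave a small-rate covariance expansion for nonlinear recursions. Cao and Guo (2020) derived fluctuation-dissipation relations for diffusion approximations of GAN training, and Compagnoni et al. (2024) solved such approximations for some quadratic games. These results concern orders of magnitude or small learning rates, and their constants depend on both players.

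### 1.2 Motivation

Formula (1) attributes the generator's critical batch size to the generator's own noise. At a GAN equilibrium, however, the discriminator is constant, so the generator's gradient vanishes on every sample. To leading order, all the noise that reaches the generator has passed through the discriminator. This raises the following question.

> How does the generator's critical batch size depend on the discriminator it is trained against?

One might expect it to depend on the discriminator's architecture and learning rate. It might even fail to have a fixed value, because the discriminator's hidden layers keep moving during training.

### 1.3 Contribution

#### 1.3.1 Exact covariance at constant learning rates

Let $\bar\theta_n$ be the mean of two consecutive generator iterates. Consider alternating stochastic gradient descent (SGD), linearized at equilibrium, with either of the two losses named in the abstract. We show that its stationary covariance is
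$$
\operatorname{Cov}(\bar\theta_n)=\frac{\alpha^G}{2b}\,I\tag{2}
$$
throughout the stability region. This is a case of an identity that covers momentum, preconditioning and both update orders, and that determines the sign of their effects (Theorem 3.1). It complements the deterministic advantages of alternation and small momentum found by Gidel et al. (2019), Zhang et al. (2022) and Feng et al. (2026).

Several ingredients are known.

- The form of the linearization is due to Nagarajan and Kolter (2017) and Mescheder et al. (2018).
- In minimization, SGD has isotropic small-rate covariance when the noise covariance equals the Hessian (Mandt et al., 2017; Jastrzębski et al., 2017; see Liu et al., 2021, for finite rates). The equations of Konda and Tsitsiklis similarly give the analogue of (2) when the rates and their ratio vanish.
- Certain Langevin integrators sample the positions of a harmonic system without discretization error (Leimkuhler and Matthews, 2013). Equation (2) is an instance of this phenomenon, with the generator as position and the discriminator as momentum.
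- Our proof adapts the classical frequency-domain calculation of thermal noise in circuits (Nyquist, 1928; Bode, 1945).

What we add is the identity for TTUR and its consequences for the actual complexity of nonlinear training.

#### 1.3.2 Number of steps for nonlinear training

We prove upper and lower estimates for the error of the nonlinear algorithm with trained hidden layers (Theorem 3.2). In the setting of (2) they match, because the covariance is the same wherever the hidden weights move. The generator's own mini-batch can be of polylogarithmic size without changing the estimates.

#### 1.3.3 Critical batch size without fitted constants

In the setting of (2), the minimizer of the actual SFO complexity satisfies
$$
b^\star=(1+o(1))\,\frac{\alpha^G\Theta}{\epsilon^2}\qquad(\epsilon\to0)
$$
(Theorem 3.3 and Proposition 3.4). We retain the time averaging of Sato and Iiduka. In place of their residual we use any smooth performance measure, such as the squared parameter error above or a smooth version of the Fréchet inception distance (FID).

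## 2 Mathematical Preliminaries

We write $A^*$ for the conjugate transpose of a matrix, $\operatorname{Herm}A:=(A+A^*)/2$, and $\succ$ for the positive definite order. The notation $f\sim g$ means $f/g\to1$.

### 2.1 Assumptions

Let $x$ be a real sample, $y$ an independent latent variable, and $x':=G_\theta(y)$ a synthetic sample, where $\theta\in\mathbb R^\Theta$. The discriminator has logit $D=D_{w,v}$, where $w\in\mathbb R^W$ and $v$ is constrained to a compact convex set $\mathcal V$. Typically $w$ is the output layer and $v$ holds the hidden weights. Taking $\mathcal V$ to be a point freezes the hidden weights.

Put $\ell(t):=\log(1+e^t)$ and $\phi_v:=\nabla_wD_{w,v}|_{w=0}$, and let $\mu(v):=\mathbb E\phi_v(x)$. Table 1 lists the per-sample losses. The paired loss is that of Jolicoeur-Martineau (2019). In each row, $\ell_G$ may also be replaced by $-\ell_D$.

**Table 1.** Losses, discriminator curvature $C(v)$ and gradient covariance $\Sigma(v)$ (see Lemma A.1).

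| Loss | $\ell_D$ | $\ell_G$ | $C$ | $\Sigma$ |
|---|---|---|---|---|
| Paired | $\ell(D(x')-D(x))$ | $\ell(D(x)-D(x'))$ | $\frac12\operatorname{Cov}\phi_v(x)$ | $C$ |
| Original, random labels | Sum of two independent terms, each $\ell(-D(x))$ or $\ell(D(x'))$ by a fair coin | $\ell(-D(x'))$ | $\frac12\mathbb E\phi_v(x)\phi_v(x)^\top$ | $C$ |
| Original, fixed labels | $\ell(-D(x))+\ell(D(x'))$ | $\ell(-D(x'))$ | $\frac12\mathbb E\phi_v(x)\phi_v(x)^\top$ | $C-\frac12\mu\mu^\top$ |

We call the first two losses *balanced*, since they satisfy $\Sigma=C$.

**Assumption 2.1.**

(S1) The variables $x$ and $y$ have compact support. The maps $G$ and $D$ are three times continuously differentiable jointly in all their arguments.

(S2) There is $\theta^\star$ such that $G_{\theta^\star}(y)$ has the law of $x$. Moreover, $D_{0,v}\equiv0$ for every $v$.

(S3) For all $v\in\mathcal V$, we have $C(v)\succ0$, and the matrix
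$$
J(v):=\tfrac12\nabla_\theta\,\mathbb E\big[\phi_v(G_\theta(y))^\top\big]\big|_{\theta=\theta^\star}\in\mathbb R^{\Theta\times W}
$$
has rank $\Theta$. With fixed labels, the discriminator has an output bias, meaning that one coordinate of $\phi_v$ is identically $1$.

The rank condition says that the discriminator detects every first-order change of the generator.

### 2.2 Adaptive method

Let $d=0$ denote alternating updates and $d=1$ simultaneous updates. The algorithm of Sato and Iiduka has $d=1$ and $b'=b$.

**Algorithm 1.** Choose $\alpha^G,\alpha^D>0$, $\beta^G,\beta^D\in[0,1)$, batch sizes $b,b'$, and a starting point with $v_0\in\mathcal V$. Set $m^G_{-1}=m^D_{-1}=0$. For $n=0,1,\dots$:

1. Let $g_n^D$ be the mean of $\nabla_{(w,v)}\ell_D$ at $(\theta_n,w_n,v_n)$ over $b$ fresh independent samples.
2. Set $m_n^D:=\beta^Dm^D_{n-1}+(1-\beta^D)g^D_n$.
3. Set $(w_{n+1},v_{n+1}):=(w_n,v_n)-\alpha^D(H_n^D)^{-1}m_n^D$, and project $v_{n+1}$ onto $\mathcal V$.
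4. Let $g_n^G$ be the mean of $\nabla_\theta\ell_G$ at $(\theta_n,w_{n+1-d},v_{n+1-d})$ over $b'$ fresh independent samples.
5. Set $m_n^G:=\beta^Gm^G_{n-1}+(1-\beta^G)g^G_n$ and $\theta_{n+1}:=\theta_n-\alpha^G(H^G_n)^{-1}m^G_n$.
6. Output $\bar\theta_n:=(\theta_n+\theta_{n+1})/2$.

A superscript $\circ$ marks the full-batch run, which uses exact expected gradients and the same starting point.

**Assumption 2.2.**

(A1) The matrices $H_n^G,H_n^D$ are diagonal with entries at least $h_0>0$. Each is a function of that player's gradients up to time $n$. These functions are Lipschitz for the maximum norm over time, uniformly in $n$.

(A2) The full-batch run satisfies $(\theta_n^\circ,w_n^\circ)\to(\theta^\star,0)$, and its preconditioners converge to limits $H^G,H^D$.

Condition (A1) holds for SGD, where $H_n^G$ and $H_n^D$ are identity matrices. It also holds for AMSGrad, Adam, AdaBelief and RMSProp with a positive constant added to the denominator. Indeed, their root-mean-square statistics are uniformly bounded seminorms of the gradient history, and bias corrections can be absorbed into $H_n$.

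Let $P:=\alpha^G(H^G)^{-1}$, let $Q$ be the $w$-block of $\alpha^D(H^D)^{-1}$, and put $u_n:=\theta_n-\theta^\star$. The *linear model at $v$* is Algorithm 1 with $v$ frozen, preconditioners $H^G,H^D$, and gradients
$$
g_n^D=(J^\top u_n+Cw_n+\xi_n,\ 0),\qquad g_n^G=-Jw_{n+1-d}.\tag{3}
$$
Here the $\xi_n$ are independent and centered, with covariance $\Sigma/b$. In terms of $X_n:=(u_n,w_n,m^G_{n-1},m^D_{n-1})$, we write this model as
$$
X_{n+1}=M(v)X_n+T(v)\xi_n .
$$

**Assumption 2.3.**

(A3) For all $v\in\mathcal V$, the spectral radius of $M(v)$ is less than $1$.

We call the algorithm *plain* if $d=0$ and $\beta^G=\beta^D=0$. In that case (A3) is equivalent to $2C+J^\top PJ\prec4Q^{-1}$ on $\mathcal V$ (Lemma A.3). For constant preconditioners, (A3) implies (A2) whenever $(\theta_0,w_0)$ is close enough to $(\theta^\star,0)$, by (14) below.

## 3 Main Results

### 3.1 Covariance analysis of Algorithm 1

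Let $V(v)/b$ be the stationary covariance of $\bar u_n:=(u_n+u_{n+1})/2$ in the linear model at $v$. The following theorem is proved in Appendix A.2, where (10) gives the general identity.

**Theorem 3.1.** *Suppose that Assumption 2.1 and (A3) hold. Then $V(v)\succ0$, and the following hold for all $v\in\mathcal V$.*

*(i) For a balanced loss and the plain algorithm, $V(v)=P/2$. Moreover, $(w_n+w_{n+1})/2$ has stationary covariance $Q/(2b)$.*

*(ii) For a balanced loss and simultaneous updates, $V(v)\succ P/2$ for all $\beta^G,\beta^D$. The same holds for alternating updates if $(\beta^G,\beta^D)\ne(0,0)$ and $C(v)\prec Q^{-1}$.*

*(iii) Take any loss in Table 1, either update order and any $\beta^G,\beta^D$. Fix $H^G$ and $Q$ with $C\prec2Q^{-1}$ on $\mathcal V$. Then (A3) holds automatically for small $\alpha^G$, and*
$$
V(v)=P/2+O\big((\alpha^G)^2\big)\quad\text{uniformly in }v .
$$

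Parts (i) and (ii) require neither small learning rates nor a small ratio between them.

### 3.2 Error as a function of batch size and number of steps

**Assumption 3.1.** The performance measure $F:\mathbb R^\Theta\to[0,\infty)$ is bounded, continuous, and three times continuously differentiable near $\theta^\star$. It satisfies $F(\theta^\star)=0$, $\nabla^2F(\theta^\star)\neq0$ and $F(\bar\theta_0^\circ)>0$.

The basic example is $F(\theta)=\min\{\|\theta-\theta^\star\|^2,1\}$. The population FID also has the required regularity when its features are smooth and bounded and have nonsingular covariance on the data. Define
$$
A:=\sum_{n\ge0}F(\bar\theta_n^\circ),\qquad B(v):=\tfrac12\operatorname{tr}\big(\nabla^2F(\theta^\star)V(v)\big),
$$
and let $B_-$ and $B_+$ be the minimum and maximum of $B$ on $\mathcal V$. Both are positive by Theorem 3.1.

A sequence of triples $(b,b',n)$ is *moderate* if $\min\{b,b'\}\to\infty$ and $\log(nb)=o(\min\{b,b'\})$. When $b'=b\to\infty$, this only requires $n$ to be subexponential in $b$. The next theorem concerns the nonlinear algorithm and is proved in Appendix A.3.

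**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 and 3.1 hold. Then $0<A<\infty$, and the following hold.*

*(i) Along every moderate sequence $(b,b',n)$ with $n/\log b\to\infty$,*
$$
B_--o(1)\le b\,\mathbb EF(\bar\theta_n)\le B_++o(1).
$$

*(ii) Along every moderate sequence $(b,b',N)$ with $N\to\infty$,*
$$
(1-o(1))\Big(\frac AN+\frac{B_-}b\Big)\le\frac1N\sum_{n=0}^{N-1}\mathbb EF(\bar\theta_n)\le(1+o(1))\Big(\frac AN+\frac{B_+}b\Big).
$$

Part (i) gives a threshold without time averaging. Take $b=b'\sim t/\epsilon^2$ and any fixed $k\ge1$, and consider all $n$ between $\log^2(1/\epsilon)$ and $\epsilon^{-k}$. For small $\epsilon$, the target $\mathbb EF(\bar\theta_n)\le\epsilon^2$ is met at all of these times if $t>B_+$, and at none of them if $t<B_-$.

### 3.3 Value of the critical batch size

Let $N_\epsilon(b)$ be the least $N\ge1$ such that
$$
\frac1N\sum_{n=0}^{N-1}\mathbb EF(\bar\theta_n)\le\epsilon^2,
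$$
or $\infty$ if there is none. The generator's batch size $b'$ may be any function of $(b,\epsilon)$ with $b'\ge\log^2(1/\epsilon)$. A *critical batch size* $b^\star$ is any minimizer of $N_\epsilon(b)b$ over integers $b\ge\log^2(1/\epsilon)$. This lower cutoff keeps the run near the equilibrium with high probability, and it is far below the value of $b^\star$ found next. The proofs are in Appendix A.4.

**Theorem 3.3.** *Suppose that the assumptions of Theorem 3.2 hold, and let $\epsilon\to0$. A critical batch size exists for all small $\epsilon$, and every limit point $t$ of $\epsilon^2b^\star$ satisfies*
$$
|t-2B_+|\le2\sqrt{B_+(B_+-B_-)}.\tag{4}
$$
*If $B_-=B_+=:B$, then*
$$
N_\epsilon(b)\sim\frac{Ab}{\epsilon^2b-B}\quad\text{whenever }\epsilon^2b\to t\in(B,\infty),
$$
*and*
$$
b^\star\sim\frac{2B}{\epsilon^2},\qquad N_\epsilon(b^\star)b^\star\sim\frac{4AB}{\epsilon^4}.
$$

Combining this with Theorem 3.1 answers the question in Section 1.2. Put
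$$
b_0:=\frac{\alpha^G\operatorname{tr}\big((H^G)^{-1}\nabla^2F(\theta^\star)\big)}{2\epsilon^2}.
$$

**Proposition 3.4.** *Suppose that the assumptions of Theorem 3.2 hold.*

*(i) For a balanced loss and the plain algorithm, $b^\star\sim b_0$. In particular, if the generator uses SGD and $F(\theta)=\min\{\|\theta-\theta^\star\|^2,1\}$, then*
$$
\boxed{\,b^\star\sim\frac{\alpha^G\Theta}{\epsilon^2}\,}
$$

*(ii) In the cases of Theorem 3.1(ii), with frozen hidden weights, $\lim_{\epsilon\to0}b^\star/b_0>1$.*

*(iii) In the setting of Theorem 3.1(iii), with constant preconditioners, all limit points of $b^\star/b_0$ are $1+O(\sqrt{\alpha^G})$. With frozen hidden weights they are $1+O(\alpha^G)$.*

The boxed formula involves neither the data, the starting point, the discriminator's architecture nor $\alpha^D$. To leading order, these affect the cost of training only through $A$. Also, the batch that has to be large is the discriminator's, although its size is set by the generator's learning rate and dimension.

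## 4 Closed-Form Example

We report no experiments. Instead, we check the formulas on a GAN whose linear model can be solved directly.

Let $x$ and $y$ be uniform on $\{-\sigma,\sigma\}$, with $G_\theta(y)=y+\theta$ and $D_w(x)=wx$. Use the paired loss, SGD without momentum, and $F(\theta)=\min\{\theta^2,1\}$, and start near the equilibrium. Then $J=1/2$ and $C=\sigma^2/2$.

Eliminating $w_n$ from (3) gives an autoregression $u_{n+1}=c_1u_n+c_2u_{n-1}+\text{noise}$, with noise variance $s^2=(\alpha^G\alpha^DJ)^2C/b$ and
$$
1-c_1-c_2=\alpha^G\alpha^DJ^2,\qquad 1+c_2=\alpha^D(C-d\alpha^GJ^2).
$$
The Yule–Walker equations give
$$
\operatorname{Var}\bar u_n=\frac{s^2}{2(1+c_2)(1-c_1-c_2)}=\frac{\alpha^G}{2b}\cdot\frac1{1-d\alpha^G/(2\sigma^2)}.
$$
Both update orders are stable when $\alpha^D\sigma^2\le2$ and $\alpha^G<2\sigma^2$. Theorem 3.3 then yields Table 2.

**Table 2.** Critical batch sizes in the example.

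| Update order | $\lim\epsilon^2b^\star$ |
|---|---|
| Alternating | $\alpha^G$ |
| Simultaneous | $\alpha^G/(1-\alpha^G/(2\sigma^2))$ |

Thus the increase in Proposition 3.4(ii) can be by an arbitrarily large factor.

## 5 Conclusion

We determined the minimizer of the actual SFO complexity of TTUR near a realizable equilibrium. For balanced logistic losses and plain alternating SGD it is asymptotic to $\alpha^G\Theta/\epsilon^2$ for every nondegenerate, stable discriminator. Simultaneous updates and momentum raise the noise floor under the conditions of Theorem 3.1(ii). Their relative effect, like that of fixed labels, vanishes with the generator's learning rate.

The results are asymptotic in $\epsilon$, and the speed of convergence may depend on the discriminator. They require an identifiable generator, so $W\ge\Theta$, and they do not cover Wasserstein losses or gradient penalties. For AMSGrad, $H^G$ depends on the early trajectory. For Adam, AdaBelief and RMSProp, the limiting preconditioner is the constant added to the denominator, so (A3) will generally exclude the very small default value of that constant. We therefore make no prediction for the image experiments of Sato and Iiduka.

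## A Appendix

The letter $K$ denotes constants that may change between lines. They do not depend on $b,b',n,v$ or on the auxiliary parameters $\eta,r,k$ below.

### A.1 Lemmas

**Lemma A.1.** *At $(\theta^\star,0,v)$, the gradients $\nabla_\theta\ell_G$ and $\nabla_v\ell_D$ vanish on every sample, while $\nabla_w\ell_D$ has mean zero and covariance $\Sigma(v)$. The expected Jacobians of $\nabla_w\ell_D$, $\nabla_v\ell_D$ and $\nabla_\theta\ell_G$ with respect to $(\theta,w)$ are $(J^\top,C)$, $(0,0)$ and $(0,-J)$, respectively.*

*Proof.* Every per-sample loss is constant on $\{w=0\}$, which proves the first claim.

We have $\ell(t)=\log2+t/2+t^2/8+O(t^4)$. Hence, at $w=0$, the gradient $\nabla_w\ell_D$ equals $(\phi_v(x')-\phi_v(x))/2$ in the first and third rows of Table 1. In the second row, at $\theta^\star$, it is a sum of two independent copies of $\pm\phi_v(x)/2$ with independent fair signs. This gives the mean and covariance.

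Put $\Delta(\theta,w,v):=\mathbb E[D(x')-D(x)]$. By (S2), $\Delta(\theta^\star,\cdot,\cdot)\equiv0$. Its mixed derivative in $(\theta,w)$ at $(\theta^\star,0,v)$ is $2J$. The expansion of $\ell$ gives
$$
\mathbb E\ell_D=\text{const}+\tfrac12\Delta+\tfrac12w^\top C_\theta(v)w+O(\|w\|^3),\qquad C_{\theta^\star}=C.
$$
Likewise, up to a term independent of $\theta$, we have $\mathbb E\ell_G=-\Delta/2+O(\|w\|^2)$. The Jacobians follow. ∎

For $i\in\{G,D\}$, let $\kappa_i:=\beta^i/(1-\beta^i)$ and $q_i(z):=1+\kappa_i(1-z^{-1})$. Note that $|q_i(z)|\ge1$ for $|z|\ge1$. Define
$$
\chi(z):=(z-1)z^{d-1}q_G(z),\qquad Z_0(z):=(z-1)q_D(z)Q^{-1}+C,
$$
$$
\mathcal Z(z):=\begin{pmatrix}\chi P^{-1}&-J\\J^\top&Z_0\end{pmatrix},\qquad Z(z):=Z_0+\chi^{-1}J^\top PJ .
$$
Thus $Z$ is a Schur complement of $\mathcal Z$. We write $\langle f\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\omega})\,d\omega$.

**Lemma A.2.** *The matrix $M$ has spectral radius less than $1$ if and only if $\mathcal Z(z)$ is invertible for all $|z|\ge1$. In that case, if $(U,\Lambda)$ is the first block row of $\mathcal Z^{-1}$, then*
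$$
V=\big\langle\cos^2(\omega/2)\,\Lambda\Sigma\Lambda^*\big\rangle.\tag{5}
$$

*Proof.* Substitute sequences proportional to $z^n$, with $|z|\ge1$, into the linear model. The momentum equations determine $m^i=g^i/q_i(z)$. The remaining equations become $\mathcal Z(z)(u,w)=(0,-\xi)$.

With $\xi=0$, this identifies the eigenvalues of $M$ in $|z|\ge1$ with the points where $\mathcal Z$ is singular. It also shows that the transfer function from $\xi$ to $\bar u$ is $-\frac{1+z}2\Lambda$. Parseval's identity gives (5). ∎

**Lemma A.3.** *(a) For the plain algorithm, (A3) holds if and only if $2C+J^\top PJ\prec4Q^{-1}$ on $\mathcal V$.*

*(b) In the setting of Theorem 3.1(iii), $Z_0^{-1}$ is bounded on $\{|z|\ge1\}\times\mathcal V$, and (A3) holds for small $\alpha^G$.*

*Proof.* By (S3), $\mathcal Z(1)$ is invertible. It therefore suffices to consider $Z(z)$ for $|z|\ge1$, $z\ne1$.

(a) Suppose $Z(z)a=0$ with $a\ne0$. Put $a_1:=a^*Q^{-1}a$, $a_2:=a^*Ca>0$ and $a_3:=a^*J^\top PJa\ge0$. Then
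$$
a_1z^2+(a_2+a_3-2a_1)z+a_1-a_2=0.
$$
A real monic quadratic has both roots in the open unit disk if it is positive at $\pm1$ and its constant term has modulus less than $1$. This test applies when $a_3>0$ and $2a_2+a_3<4a_1$. If $a_3=0$, the only root other than $1$ is $1-a_2/a_1\in(-1,1)$. This proves sufficiency.

Conversely, $Z(z)$ is real symmetric for real $z\le-1$ and negative definite as $z\to-\infty$. If it is never singular there, then $Z(-1)\prec0$, which is the stated inequality.

(b) The singular points of $Z_0$ solve
$$
(z-1)(z-\beta^D)+(1-\beta^D)\lambda z=0,
$$
where $\lambda\in(0,2)$ is an eigenvalue of $Q^{1/2}CQ^{1/2}$. By the same test they lie in the open disk. Since $Z_0^{-1}\to0$ at infinity, compactness gives the bound.

Suppose now that $Z(z)a=0$ with $|z|\ge1$ and $\|a\|=1$, along a sequence $\alpha^G\to0$. The bound on $Z_0^{-1}$ forces $\chi\to0$. Since $|\chi|\ge|1-z^{-1}|$, we obtain $z\to1$. Hence $a^*Z_0a=a^*Ca+o(1)$, and
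$$
(z-1)(1+o(1))=\chi=-\frac{a^*J^\top PJa}{a^*Z_0a}.
$$
Thus $z=1-\tau(1+o(1))$ with $\tau>0$ and $\tau\to0$. This contradicts $|z|\ge1$. ∎

We now turn to the nonlinear algorithm. Let $\mathcal F_n$ be the history before step $n$. Let $\xi_n$ be the mean of $\nabla_w\ell_D$ at $(\theta^\star,0,v_n)$ over the discriminator's $n$th mini-batch. By (S1) and Lemma A.1,
$$
\|\xi_n\|\le K,\qquad\mathbb E[\xi_n\mid\mathcal F_n]=0,\qquad\mathbb E[\xi_n\xi_n^\top\mid\mathcal F_n]=\Sigma(v_n)/b.\tag{6}
$$
The following lemma is proved in Appendix A.3.

**Lemma A.4.** *Under Assumptions 2.1–2.3, there is $\rho\in(0,1)$ with the following property. For every sufficiently small $\eta>0$, there are constants $n_0\ge1$ and $K_\eta,c_\eta>0$, independent of $b,b'$, and decreasing events $\mathcal E_n\in\mathcal F_n$ for $n\ge n_0$, such that:*

*(a) $\mathbb P(\mathcal E_n^c)\le K_\eta n\exp(-c_\eta\min\{b,b'\})$.*

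*(b) On $\mathcal E_n$, $\|X_n\|\le\eta$. On $\mathcal E_{n+1}$,*
$$
\|v_{n+1}-v_n\|\le\eta,\qquad\|X_{n+1}-M(v_n)X_n-T(v_n)\xi_n\|\le\eta(\|X_n\|+\|\xi_n\|).\tag{7}
$$

*(c) $\|X_n\mathbf 1_{\mathcal E_n}\|_{L^2}\le K(\rho^{n-n_0}+b^{-1/2})$.*

*Moreover, $\|M(v)^j\|\le K\rho^j$ for all $j\ge0$, and $X_n^\circ\to0$ geometrically.*

### A.2 Proof of Theorem 3.1

**The identity.** The equation $(U,\Lambda)\mathcal Z=(I,0)$ reads
$$
\chi UP^{-1}+\Lambda J^\top=I,\qquad UJ=\Lambda Z_0.\tag{8}
$$
Take the adjoint of the first equation, multiply on the left by $U$, and use the second. This gives
$$
U=\bar\chi\,UP^{-1}U^*+\Lambda Z_0\Lambda^*.
$$
Introduce the multiplier $p(z):=\frac12(z+1)z^{d-1}q_G(z)$. For $z=e^{i\omega}$, the product $p\bar\chi=-i|q_G|^2\sin\omega$ is purely imaginary. Therefore
$$
\operatorname{Herm}(pU)=\Lambda\operatorname{Herm}(pZ_0)\Lambda^*.
$$
By Lemma A.2, $pU$ is analytic on $|z|\ge1$. For large $z$, we have $U=(\chi P^{-1}+JZ_0^{-1}J^\top)^{-1}$. As $z\to\infty$, it follows that $\chi U\to P$, while $p/\chi\to1/2$. The mean value property at infinity gives $\langle pU\rangle=P/2$. Hence
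$$
\big\langle\Lambda\operatorname{Herm}(pZ_0)\Lambda^*\big\rangle=P/2.\tag{9}
$$

On the unit circle, $(z-1)p=iz^dq_G\sin\omega$. Direct expansion gives
$$
\operatorname{Re}p=\cos^2(\omega/2)+(1-d)\kappa_G\sin^2\omega,
$$
$$
\operatorname{Im}(z^dq_Gq_D)=
\begin{cases}
(\kappa_G+\kappa_D+\kappa_G\kappa_D|z-1|^2)\sin\omega,&d=0,\\
(1+\kappa_G+\kappa_D)\sin\omega,&d=1.
\end{cases}
$$
Consequently $\operatorname{Herm}(pZ_0)=\cos^2(\omega/2)C-R\sin^2\omega$, where
$$
R:=\begin{cases}
\kappa_G(Q^{-1}-C)+\kappa_D(1+\kappa_G|z-1|^2)Q^{-1},&d=0,\\
(1+\kappa_G+\kappa_D)Q^{-1},&d=1.
\end{cases}
$$
Combining this with (5) and (9) gives
$$
\boxed{\,V=\frac P2+\big\langle\sin^2\omega\;\Lambda R\Lambda^*\big\rangle-\big\langle\cos^2(\omega/2)\,\Lambda(C-\Sigma)\Lambda^*\big\rangle.\,}\tag{10}
$$
Since $p/\chi$ is purely imaginary on the circle, we also have, for $z\ne1$,
$$
\operatorname{Herm}(pZ)=\operatorname{Herm}(pZ_0).\tag{11}
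$$

**Positivity.** By (8), $\Lambda(1)J^\top=I$. Thus $\Lambda$ has full row rank near $z=1$. For balanced losses, (5) now gives $V\succ0$.

For fixed labels, let $o$ be the coordinate vector of the bias. Then $Jo=0$ and $Co=\mu/2$. Applying the second equation of (8) to $o$ gives
$$
\Lambda\mu=-2(z-1)q_D\,\Lambda Q^{-1}o.\tag{12}
$$
Hence $\Lambda(1)\Sigma\Lambda(1)^*=\Lambda(1)C\Lambda(1)^*\succ0$, and again $V\succ0$.

**Part (i).** Here $R=0$ and $\Sigma=C$, so (10) gives $V=P/2$.

The transfer function from $\xi$ to $w$ is $-Z^{-1}$, and $Z^{-1}$ is analytic on $|z|\ge1$ because it is a block of $\mathcal Z^{-1}$. On the circle, $\bar p=(1+z)/2$, so (11) gives
$$
\cos^2(\omega/2)\,Z^{-1}C(Z^{-1})^*=\operatorname{Herm}\Big(\frac{1+z}2Z^{-1}\Big).
$$
The function in parentheses tends to $Q/2$ at infinity. Taking the mean over the circle proves the claim about $w$.

**Part (ii).** In both cases $R\succ0$ and $\Sigma=C$. The second term of (10) is positive definite because $\Lambda$ has full row rank near $z=1$.

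**Part (iii).** Stability is Lemma A.3(b). We claim that $\|Z^{-1}\|\le K$ on the circle, uniformly in $v$ and in small $\alpha^G$.

On a fixed arc around $z=1$, equation (11) gives $\operatorname{Herm}(pZ)\succeq C/2$, which bounds $Z^{-1}$. Off that arc, $Z=Z_0+O(\alpha^G)$ and $Z_0^{-1}$ is bounded. This proves the claim.

Block inversion gives $\Lambda=\chi^{-1}PJZ^{-1}$. Since $|\chi|\ge|z-1|$ on the circle,
$$
|z-1|\,\|\Lambda\|\le K\alpha^G.
$$
As $|\sin\omega|\le|z-1|$, the second term of (10) is $O((\alpha^G)^2)$. The third term is zero for balanced losses. For fixed labels it is $O((\alpha^G)^2)$ by (12). ∎

### A.3 Proofs of Lemma A.4 and Theorem 3.2

*Proof of Lemma A.4.* By (S1), the matrices $M,T,\Sigma$ are Lipschitz on $\mathcal V$. By (A3) and compactness, $\|M(v)^j\|$ decays geometrically, uniformly in $v$.

**One step.** Consider the mini-batch Jacobians, with respect to $(\theta,w)$, of the two gradients used at step $n$. Evaluate them at $(\theta^\star,0,v_n)$ for the discriminator and at $(\theta^\star,0,v_{n+1-d})$ for the generator. Let $\zeta_n$ be the maximum of $\|\xi_n\|$ and the deviations of these Jacobians from the means in Lemma A.1. Each mini-batch is independent of its evaluation point. Hoeffding's inequality therefore gives, for each $\delta>0$,
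$$
\mathbb P(\zeta_n>\delta)\le K\exp(-c_\delta\min\{b,b'\}).
$$
Write $g_n,H_n,H$ for the quantities of both players together. When $\|X_n\|\le1$, Taylor's theorem, Lemma A.1, (A1) and the nonexpansiveness of the projection give
$$
\begin{aligned}
\|g_n\|+\|v_{n+1}-v_n\|&\le K(\|X_n\|+\|\xi_n\|),\\
\|X_{n+1}-M(v_n)X_n-T(v_n)\xi_n\|&\le K(\|X_n\|+\zeta_n+\|H_n-H\|)(\|X_n\|+\|\xi_n\|).
\end{aligned}\tag{13}
$$
For $d=0$, one expands the discriminator step first. One then uses the first inequality to replace $J(v_{n+1})$ by $J(v_n)$ in the generator step.

**A contracting norm.** Define $|X|_v:=\sum_{j\ge0}\|M(v)^jX\|$. These norms are uniformly equivalent to $\|\cdot\|$ and depend uniformly continuously on $v$ on the unit sphere. They satisfy $|M(v)X|_v=|X|_v-\|X\|$. Hence there is $\rho<1$ such that, for all small $\eta$, the inequalities (7) imply
$$
|X_{n+1}|_{v_{n+1}}\le\rho|X_n|_{v_n}+K\|\xi_n\|.\tag{14}
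$$
We increase $\rho$ if necessary so that $\|M(v)^j\|\le K\rho^j$.

By (A2), the gradients and momenta of the full-batch run tend to zero. That run thus eventually satisfies (7) and (14) with $\xi_n=\zeta_n=0$, so it converges geometrically.

**The events.** Let $r>0$ be small. Choose $n_0\ge1$ such that, for all $n\ge n_0$,
$$
\sup_{v\in\mathcal V}|X_n^\circ|_v\le r/2,\qquad\|g_n^\circ\|\le r,\qquad\|H_n^\circ-H\|\le r.
$$
Let $\mathcal E_{n_0}$ be the event that $|X_{n_0}|_{v_{n_0}}\le r$ and $\|g_j-g_j^\circ\|\le r$ for all $j<n_0$. The first $n_0$ iterates lie in a deterministic bounded set and depend continuously on the gradient sampling errors. By Hoeffding's inequality, this event fails with probability exponentially small in $\min\{b,b'\}$.

Set $\mathcal E_{n+1}:=\mathcal E_n\cap\{\zeta_n\le\delta\}$, where $\delta:=\min\{r,(1-\rho)r/K\}$ and $K$ is the constant in (14). A union bound gives (a).

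We show by induction that $|X_n|_{v_n}\le r$ on $\mathcal E_n$. Suppose this holds up to time $n$, and work on $\mathcal E_{n+1}$. The first line of (13) gives $\|g_j-g_j^\circ\|\le Kr$ for all $j\le n$. By (A1), $\|H_n-H\|\le Kr$. If $r$ is a small enough multiple of $\eta$, then (13) implies (7). Inequality (14) then gives $|X_{n+1}|_{v_{n+1}}\le r$. This proves (b).

Finally, multiply (14) by $\mathbf 1_{\mathcal E_{n+1}}$, take $L^2$ norms, and iterate using (6). This gives (c). ∎

*Proof of Theorem 3.2.* Geometric convergence of $X_n^\circ$ gives $A<\infty$, and Assumption 3.1 gives $A>0$.

(i) Fix an integer $k\ge1$ and a small $\eta\le1/k$. Put $m:=n-k$ and $\mathcal E:=\mathcal E_{n+1}$. Since the sequence is moderate, $b\,\mathbb P(\mathcal E^c)\to0$. Since $n/\log b\to\infty$, Lemma A.4(c) eventually gives
$$
\|X_j\mathbf 1_{\mathcal E}\|_{L^2}\le Kb^{-1/2}\qquad(m\le j\le n+1).\tag{15}
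$$
Freeze the coefficients at time $m$ by setting
$$
\tilde X_m:=0,\qquad\tilde X_{j+1}:=M(v_m)\tilde X_j+T(v_m)\xi_j .
$$
Let $\tilde u$ be the mean of the $u$-components of $\tilde X_n$ and $\tilde X_{n+1}$.

On $\mathcal E$, we have $\|v_j-v_m\|\le k\eta$ for $m\le j\le n$. So (7) gives
$$
\|X_{j+1}-M(v_m)X_j-T(v_m)\xi_j\|\le Kk\eta(\|X_j\|+\|\xi_j\|).
$$
Subtract the two recursions and use (15) and the decay of $M(v_m)^j$. This yields
$$
\|(\bar u_n-\tilde u)\mathbf 1_{\mathcal E}\|_{L^2}\le K(\rho^k+k\eta)b^{-1/2}.\tag{16}
$$

Let $\Gamma_j(v)$ be the impulse response from $\xi$ to $\bar u$ in the linear model. Then $\|\Gamma_j\|\le K\rho^j$, $V=\sum_{j\ge0}\Gamma_j\Sigma\Gamma_j^\top$, and
$$
\tilde u=\sum_{j=0}^k\Gamma_j(v_m)\xi_{n-j}.
$$
The coefficients are $\mathcal F_m$-measurable, so (6) gives
$$
b\,\mathbb E\tilde u\tilde u^\top=\mathbb E\sum_{j=0}^k\Gamma_j(v_m)\Sigma(v_{n-j})\Gamma_j(v_m)^\top=\mathbb EV(v_m)+O(\rho^k+k\eta)+o(1).\tag{17}
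$$
Since $\theta^\star$ minimizes $F$, on $\mathcal E$ we have
$$
F(\bar\theta_n)=\tfrac12\bar u_n^\top\nabla^2F(\theta^\star)\bar u_n+O(\eta\|\bar u_n\|^2).
$$
Both $F$ and $\tilde u$ are bounded, so $\mathcal E^c$ contributes $o(1/b)$ to $\mathbb EF(\bar\theta_n)$ and to $\mathbb E\tilde u\tilde u^\top$. Combining (15)–(17),
$$
b\,\mathbb EF(\bar\theta_n)=\mathbb EB(v_m)+O(\rho^k+k\eta)+o(1).
$$
We have $\mathbb EB(v_m)\in[B_-,B_+]$ whatever the law of $v_m$. Take limits along the sequence, then let $\eta\to0$, and then let $k\to\infty$. This proves (i).

(ii) For each fixed $n$, the sampling errors up to time $n$ tend to zero in probability. Hence $\mathbb EF(\bar\theta_n)\to F(\bar\theta_n^\circ)$. Lemma A.4 with one fixed $\eta$ also gives, eventually along the sequence,
$$
\mathbb EF(\bar\theta_n)\le K(\rho^{n-n_0}+1/b)\qquad(n_0\le n<N).
$$
Since $(\log^2b)/b\to0$, the terms with $n<\min\{N,\log^2b\}$ sum to $A+o(1)$.

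Part (i) holds along arbitrary moderate sequences with $n/\log b\to\infty$, so it holds uniformly for $\log^2b\le n<N$. The sum of these remaining terms therefore lies between $(B_--o(1))N/b-o(1)$ and $(B_++o(1))N/b$. Add the two sums and divide by $N$. ∎

### A.4 Proofs of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* Every sequence with $b,b'\ge\log^2(1/\epsilon)$ and $Nb=O(\epsilon^{-4})$ is moderate.

**Upper bound.** Suppose $\epsilon^2b\to t\in(B_+,\infty)$, and take $N=\lceil s/\epsilon^2\rceil$ with $s>At/(t-B_+)$. Then $A/s+B_+/t<1$, so Theorem 3.2(ii) shows that $N$ steps suffice for small $\epsilon$. Thus
$$
\limsup\epsilon^2N_\epsilon(b)\le\frac{At}{t-B_+}.\tag{18}
$$
Taking $t=2B_+$ shows that a minimizer $b^\star$ with finite complexity exists, and that
$$
\limsup\epsilon^4N_\epsilon(b^\star)b^\star\le4AB_+.\tag{19}
$$

**Lower bound.** Consider any admissible batch sizes with $N_\epsilon(b)b=O(\epsilon^{-4})$. We have
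$$
\epsilon^2N_\epsilon(b)\ge\mathbb EF(\bar\theta_0)\to F(\bar\theta_0^\circ)>0,
$$
so $N_\epsilon(b)\to\infty$. Put $s_\epsilon:=\epsilon^2N_\epsilon(b)$ and $t_\epsilon:=\epsilon^2b$. Theorem 3.2(ii) gives
$$
\frac A{s_\epsilon}+\frac{B_-}{t_\epsilon}\le1+o(1).
$$
Both variables are therefore bounded away from zero. Their product is bounded, so both are also bounded above. Every limit point $(s,t)$ satisfies
$$
t>B_-,\qquad s\ge\frac{At}{t-B_-}.\tag{20}
$$

For $b=b^\star$, inequalities (19) and (20) give $t^2\le4B_+(t-B_-)$, which is (4). If $B_-=B_+=B$, this forces $t=2B$. In that case (18) and (20) match, which gives the formulas for $N_\epsilon(b)$ and for the minimal complexity. ∎

*Proof of Proposition 3.4.* Put $B_0:=\frac14\operatorname{tr}(\nabla^2F(\theta^\star)P)$, so that $b_0=2B_0/\epsilon^2$.

(i) Theorem 3.1(i) gives $B_-=B_+=B_0$, and Theorem 3.3 applies. For SGD and the squared error, $P=\alpha^GI$ and $\nabla^2F(\theta^\star)=2I$, so $2B_0=\alpha^G\Theta$.

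(ii) Since $\mathcal V$ is a point, $B_-=B_+$. This value exceeds $B_0$ because $V\succ P/2$ and $\nabla^2F(\theta^\star)$ is positive semidefinite and nonzero.

(iii) Theorem 3.1(iii) gives $B_\pm=B_0(1+O(\alpha^G))$. Substitute this into (4). When $\mathcal V$ is a point, the right-hand side of (4) is zero. ∎
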